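# A Short Convergence Proof for a Filter Method for the Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

Su, Lu, and Liu proposed a trust-region filter method for the nonlinear complementarity problem, based on a decomposition of the Fischer–Burmeister function. We give a short, self-contained proof of its global convergence. We assume a continuously differentiable map, bounded iterates and trial points, and regularity of the decomposition, which the original proof also uses. With a positive stopping tolerance, as in the original algorithm, the method terminates. With zero tolerance, every accumulation point is a solution, provided that points below some fixed positive merit value delete no filter entries. Two examples show that neither regularity nor this proviso can be dropped.

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

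$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

The Fischer–Burmeister function $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ of [1] vanishes exactly when $a,b\ge0$ and $ab=0$. Put

$$z_i(x)=(x_i,F_i(x))^T,\qquad \Phi_i(x)=\phi(z_i(x)),\qquad f(x)=\tfrac12\|\Phi(x)\|^2 . \tag{2}$$

The solutions of (1) are then the zeros of the merit function $f$.

Trust-region methods can treat the nonsmooth system $\Phi(x)=0$ through a generalized Jacobian [2] or by splitting off a smooth part [3]. Filters were introduced by Fletcher and Leyffer [4] and adapted to equations by Gould, Leyffer, and Toint [5]. Nonsmooth versions appear in [6–8]. Su, Lu, and Liu [9] combined the splitting with a filter, and their main result [9, Theorem 11] says that every accumulation point of the iterates solves (1).

Theirs is the only proof of this result that we know. It uses a second-order estimate of the model error, a lemma on termination of the inner loop, Tseng's growth bound for $f$, and separate convergence arguments for finitely and infinitely many filter entries. The proof below needs none of these. It rests on two observations.

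* The gradient of the model is jointly continuous in the point and the smoothing parameter, down to parameter zero. Compactness then supplies both the model decrease and the model accuracy.
* Only a filter step can raise $f$, and only finitely many filter steps can land in $\{f\ge c\}$. A sequence that visits this set infinitely often therefore stays there, and the filter drops out of the argument.

The other ingredients are known, and we prove them where they are used. The separation of filter entries is the usual argument of [5, 9]. Lemma 1 adapts the standard proof that $f$ is $C^1$ [10]. Inequality (8) is the Cauchy decrease [11]. Showing first that the radius tends to zero follows the practice of derivative-free optimization; see [12, Lemma 3.1].

The statement in [9] needs care on two points. First, it omits the regularity condition [9, Definition 5], although its proof invokes that condition in Lemma 10. We list it as an assumption, because the theorem is false without it (Example 7). Second, the algorithm in [9] has a positive stopping tolerance, so the theorem amounts to finite termination. We prove this with the original rule for deleting filter entries. The same proof covers zero tolerance if deletion is suspended below a fixed positive value of $f$, or is never performed. With zero tolerance and unrestricted deletion the conclusion is false (Example 8).

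Section 2 describes the decomposition and the filter, and Section 3 states the algorithm. Section 4 contains the convergence proof. The examples in Section 5 are not needed for it.

## 2. Preliminaries

### 2.1. Decomposition of the NCP Function

Let $F$ be continuously differentiable. For $z\in\mathbb R^2$ and $\epsilon>0$, set

$$\phi^\epsilon(z)=\phi(z)+\frac{\max\{\epsilon-\|z\|,0\}^2}{2\epsilon}.$$

The decomposition in [9] is $\Phi=p+q$, with smooth part $p_i(x)=\phi^\epsilon(z_i(x))$. The gradient of $\phi^\epsilon$ is

$$v(z,\epsilon)=\frac{z}{\max\{\|z\|,\epsilon\}}-(1,1)^T. \tag{3}$$

We use (3) for $\epsilon=0$ as well, reading $0/0$ as $0$. Let $J(x,\epsilon)$ be the matrix with rows $v(z_i(x),\epsilon)^Tz_i'(x)$, which for $\epsilon>0$ is the Jacobian of $p$. Since $\|v\|\le3$, it is bounded on bounded sets of $x$, uniformly in $\epsilon$. Put

$$g(x,\epsilon)=J(x,\epsilon)^T\Phi(x)=\sum_{i=1}^n z_i'(x)^T\,\phi(z_i(x))\,v(z_i(x),\epsilon). \tag{4}$$

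**Lemma 1.** *The map $g$ is continuous on $\mathbb R^n\times[0,\infty)$. For each $x$, we have $\nabla f(x)=g(x,0)=g(x,\epsilon)$ for all sufficiently small $\epsilon>0$.*

*Proof.* The map $v$ is bounded, and it is continuous except at $(z,\epsilon)=(0,0)$, where $\phi(z)=0$. Hence $\phi v$ is continuous, and so is $g$. The gradient of $\frac12\phi^2$ is $\phi(z)v(z,0)$. This is clear for $z\ne0$, and at $z=0$ it follows from $\phi(z)^2=O(\|z\|^2)$. The chain rule gives $\nabla f(x)=g(x,0)$. Finally, $g(x,\epsilon)=g(x,0)$ once $\epsilon$ is below every nonzero $\|z_i(x)\|$. ∎

### 2.2. The Filter

Let

$$h(x)=\|\max\{0,-x,-F(x)\}\|_\infty,\qquad \psi(x)=(h(x),f(x)).$$

A filter $\mathcal F$ is a finite set of points. Given $\gamma\in(0,1)$, a point $y$ is *acceptable* if for every $w\in\mathcal F$ there is $j\in\{1,2\}$ with

$$\psi_j(y)\le\psi_j(w)-\gamma\min\{\|\psi(y)\|,\|\psi(w)\|\}. \tag{5}$$

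Fix a threshold $\mu\in[0,\infty]$. To *add* $y$ to the filter, we first delete all entries $w$ with $\psi(y)\le\psi(w)$ componentwise, provided that $f(y)>\mu$. In either case we then insert $y$. The deletion rule of [9] is the case $\mu=0$, since a point with $f(y)=0$ ends the run. For $\mu=\infty$ nothing is deleted.

## 3. The Filter Algorithm for NCPs

**Algorithm A** (see [9]).

*Step 1.* Fix $x^0\in\mathbb R^n$, $\epsilon_0,\Delta_0>0$, $\eta,\gamma\in(0,1)$, a tolerance $\tau\ge0$, and the threshold $\mu$. Put $\mathcal F=\{x^0\}$ and $k=0$.

*Step 2.* Stop if $\|\Phi(x^k)\|\le\tau$.

*Step 3.* Write $f_k=f(x^k)$, $J_k=J(x^k,\epsilon_k)$, and $g_k=g(x^k,\epsilon_k)$. Let $d^k$ minimize

$$Q_k(d)=\tfrac12\|\Phi(x^k)+J_kd\|^2=f_k+g_k^Td+\tfrac12\|J_kd\|^2 \tag{6}$$

over $\|d\|\le\Delta_k$, and put

$$y^k=x^k+d^k,\qquad \mathrm{pred}_k=f_k-Q_k(d^k),\qquad r_k=\frac{f_k-f(y^k)}{\mathrm{pred}_k}. \tag{7}$$

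*Step 4.* If $r_k\ge\eta$, accept $y^k$ (a *ratio step*).

*Step 5.* If $r_k<\eta$ and $y^k$ is acceptable, accept it and add it to the filter (a *filter step*).

*Step 6.* If $y^k$ was accepted, put $x^{k+1}=y^k$ and $\Delta_{k+1}=2\Delta_k$. Otherwise put $x^{k+1}=x^k$ and $\Delta_{k+1}=\Delta_k/2$. In both cases put $\epsilon_{k+1}=\|d^k\|^2$, increase $k$, and return to Step 2.

*Remark 2.* The algorithm of [9] is the case $\tau>0$, $\mu=0$. We read its Step 5 as its analysis requires. The point added to the filter is the one that passed the test, as in [9, Section 2.2 and Lemma 9]. The updated $\epsilon_{k+1}$ is used in the next subproblem, also after a rejection.

**Assumptions**

(A1) $F$ is continuously differentiable.

(A2) All $x^k$ and $y^k$ lie in a compact convex set $\Omega$.

(A3) The decomposition is regular: $g(x,\epsilon)\ne0$ whenever $\epsilon>0$, $x\in\Omega$, and $\Phi(x)\ne0$.

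Assumption (A1) is weaker than in [9], where $F'$ is also locally Lipschitz, and (A2) is unchanged. Assumption (A3) is [9, Definition 5] for the decompositions of Section 2.1, required only on $\Omega$. It gives $g_k\ne0$ in Step 3. Hence $\mathrm{pred}_k>0$ and $\epsilon_{k+1}>0$, the algorithm is well defined, and only a filter step can increase $f$.

## 4. Global Convergence Property

In this section (A1)–(A3) hold and $\nu:=\max\{\tau^2/2,\mu\}>0$. In an infinite run, any point that deletes a filter entry has $f>\nu$.

**Lemma 3.** *Let $0<c<\nu$. In an infinite run, only finitely many filter steps produce a point with $f\ge c$.*

*Proof.* Let two such steps produce $y$ and, later, $y'$. When $y'$ is tested, the filter contains a point $w$ with $\psi(w)\le\psi(y)$ and $f(w)\ge c$. Indeed, $y$ has both properties, and so does any point that deletes an entry having them.

Both $\|\psi(w)\|$ and $\|\psi(y')\|$ are at least $c$, so (5) gives

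$$\psi_j(y')\le\psi_j(w)-\gamma c\le\psi_j(y)-\gamma c$$

for some $j$. The values of $\psi$ at the points in question are thus pairwise at least $\gamma c$ apart. They lie in the bounded set $\psi(\Omega)$, so they are finite in number. ∎

**Theorem 4.** *Assume (A1)–(A3), and let $\tau>0$ or $\mu>0$. Then either Algorithm A stops at a point with $\|\Phi(x^k)\|\le\tau$, or $f(x^k)\to0$ and every accumulation point of $\{x^k\}$ solves the NCP. In particular, the algorithm stops if $\tau>0$.*

*Proof.* Suppose that the run is infinite and $f_k\not\to0$. Choose $c\in(0,\nu)$ such that the iterates visit $L=\{x\in\Omega:f(x)\ge c\}$ infinitely often. They can enter $L$ from outside only by a filter step, and by Lemma 3 only finitely many filter steps land in $L$. So for all large $k$, we have $x^k\in L$ and step $k$ is not a filter step. We consider only such $k$.

Let $E=[0,(\operatorname{diam}\Omega)^2]$, which contains $\epsilon_k=\|d^{k-1}\|^2$. By (A3) and Lemma 1, $g$ is continuous and has no zero on the compact set $L\times E$. Hence there are $\sigma,M>0$ with $\|g_k\|\ge\sigma$ and $\|J_k\|\le M$. Evaluating (6) at $d=-tg_k/\|g_k\|$ with $t=\min\{\Delta_k,\sigma/M^2\}$ gives

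$$\mathrm{pred}_k\ge\sigma t-\tfrac12M^2t^2\ge\tfrac{\sigma}{2}\min\{\Delta_k,\sigma/M^2\}. \tag{8}$$

The sequence $f_k$ is now nonincreasing and nonnegative, so $f_k-f_{k+1}\to0$. At a ratio step, $f_k-f_{k+1}\ge\eta\,\mathrm{pred}_k$. By (8), the radii of the ratio steps, if there are infinitely many, tend to zero. Every other step halves the radius. Thus $\Delta_k\to0$, and so $d^k\to0$ and $\epsilon_k\to0$.

By the mean value theorem, $f(y^k)=f_k+g(\xi^k,0)^Td^k$ for some $\xi^k$ between $x^k$ and $y^k$. Since $g$ is uniformly continuous on $\Omega\times E$,

$$(1-r_k)\,\mathrm{pred}_k=f(y^k)-Q_k(d^k)\le\|g(\xi^k,0)-g(x^k,\epsilon_k)\|\,\Delta_k=o(\Delta_k). \tag{9}$$

By (8) and (9), $r_k\ge\eta$ for all large $k$. The radius is then doubled at every step, which contradicts $\Delta_k\to0$.

So $f_k\to0$ in every infinite run, and by continuity $f$ vanishes at each accumulation point. If $\tau>0$, Step 2 rules out such a run. ∎

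*Remark 5.* Apart from making the algorithm well defined, (A3) is used only for the bound $\|g_k\|\ge\sigma$. This is the same bound that the proof of [9, Lemma 10] draws from regularity.

*Remark 6.* Until the algorithm stops, its iterates do not depend on $\tau$. Applying Theorem 4 with each $\tau>0$ shows that, under (A1)–(A3), an infinite run with $\tau=\mu=0$ still has $\liminf f_k=0$. At least one of its accumulation points is therefore a solution.

## 5. Two Examples

**Example 7** (regularity cannot be dropped). Let $n=1$ and $F(x)=-1-x$, so that (1) has no solution. With $t=x+\frac12$ and $\rho=\sqrt{2t^2+1/2}$, we have

$$\Phi=1+\rho,\qquad h=\tfrac12+|t|,\qquad J=\frac{2t}{\max\{\rho,\epsilon\}}.$$

Take $t_0=1/6$, $\Delta_0=1$, and $\tau<1$. We claim that $0<|t_k|\le1/6$ and $\Delta_k\le1$ for all $k$.

Suppose this holds up to $k$. Since $0<|J_k|\le\sqrt2<\Phi(x^k)$, we have $\mathrm{pred}_k>0$ and $d^k=\pm\Delta_k$. An accepted point has smaller $f$ or smaller $h$ than some earlier iterate, and both functions increase with $|t|$. So $|t_{k+1}|\le1/6$. Acceptance therefore requires $\Delta_k\le1/3$, and in either case $\Delta_{k+1}\le1$. Finally, $t_{k+1}-1/6$ is a dyadic rational, so $t_{k+1}\ne0$.

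The run is thus infinite and satisfies (A1) and (A2), with $F$ affine, but no accumulation point is a solution.

**Example 8** (Theorem 4 fails for $\tau=\mu=0$). Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ for $t\le5/4$ and to $1$ for $t\ge7/4$. Write $x=(10+t,\,10-s)^T$, and set

$$F_1=\chi(t)\Bigl(t+\frac{t^2}{20}\Bigr)+s^6e^t,\qquad F_2=-s^3. \tag{10}$$

*Regularity.* In the variables $x$, the matrix $F'(x)$ is upper triangular with nonnegative diagonal. So $J(x,\epsilon)$ is upper triangular. If $\Phi_i(x)\ne0$, then $x_i<\|z_i(x)\|$, and (3) gives $J_{ii}<0$. For the first such $i$, the $i$th component of $g$ is $J_{ii}\Phi_i\ne0$. Hence (A3) holds on all of $\mathbb R^2$.

*The Newton iterates.* Let $(t^+,s^+)$ be the result of a Newton step for $\Phi=0$ from $(t,s)$, where $s>0$ is small. For $a>0$,

$$\phi(a,b)=-b\Bigl(1-\frac{b}{a+\sqrt{a^2+b^2}}\Bigr).$$

Hence $\Phi_2=s^3\omega_2(s)$ and, for $|t|\le5/4$, $\Phi_1=-s^6e^t\omega_1(t,s)$, where the $\omega_i$ are smooth and equal $1$ at $s=0$. After division by $\Phi_2$ and $\Phi_1$, the Newton equations read

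$$\begin{aligned}
1+\bigl(3/s+O(1)\bigr)(s^+-s)&=0,\\
1+\bigl(6/s+O(1)\bigr)(s^+-s)+\bigl(1+O(s)\bigr)(t^+-t)&=0 .
\end{aligned}$$

So $s^+=\frac23s+O(s^2)$ for every $t$, and $t^+=t+1+O(s)$ for $|t|\le5/4$. For $|t-2|\le1/4$, the identity $\phi(10+t,\,t+t^2/20)=-t$ gives $\Phi_1=-t+s^6\omega_3(t,s)$ with $\omega_3$ smooth. There $t^+=O(s^6)$.

Start from $t_0=0$ and a sufficiently small $s_0>0$. The error in $t$ is reset at every third step, so the Newton iterates satisfy

$$s_{k+1}=\tfrac23s_k+O(s_k^2),\qquad t_k=(k\bmod 3)+O(s_k),$$

with constants independent of $k$ and $s_0$. Consequently $h_k:=h(x^k)=s_k^3$ and, with congruences modulo 3,

$$f_k=\begin{cases}\frac12s_k^6\,(1+O(s_k)),&k\equiv0,1,\\[2pt] 2+O(s_k),&k\equiv2.\end{cases}$$

In particular $h_{k+1}\le h_k/2$ for all $k$, and $\|\psi(x^k)\|\le2h_k$ for $k\equiv0,1$.

*The algorithm follows these iterates.* Take $\tau=\mu=0$, $\epsilon_0=1$, $\Delta_0=3$, $\eta=0.95$, and $\gamma=1/4$. Suppose that all steps before step $k$ were accepted Newton steps. Every Newton step has length less than 3, so $\epsilon_k<9<\|z_i(x^k)\|$ and $J_k=\Phi'(x^k)$. Since $\Delta_k\ge3$, the Newton step is the unique minimizer in Step 3, and $r_k=1-f_{k+1}/f_k$. It is accepted in each of the three cases.

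* If $k\equiv0$, then $r_k=1-(2/3)^6+O(s_k)<\eta$. For every $l\le k$ we have $h_{k+1}+\gamma\|\psi(x^{k+1})\|\le\frac32h_{k+1}\le h_l$, so this is a filter step. The new point has smaller $h$ and $f$ than all earlier iterates, and the filter becomes $\{x^{k+1}\}$.
* If $k\equiv1$, then $r_k<0$ and the filter is $\{x^k\}$. Since $h_{k+1}\le h_k/2\le h_k-\gamma\|\psi(x^k)\|$, this is again a filter step.
* If $k\equiv2$, then $r_k=1-O(s_k^6)\ge\eta$, and this is a ratio step.

Thus the run is infinite and satisfies (A1)–(A3), with $F$ of class $C^\infty$. Yet $x^{3j+2}\to(12,10)^T$, where $F=(11/5,0)^T$, and this point does not solve (1).

All the points $x^{3j+2}$ enter the filter, so the conclusion of [9, Lemma 9] also fails here. Its proof compares a new entry with an earlier one that may already have been deleted. The condition $\nu>0$ in Lemma 3 is what makes that comparison valid.
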